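# Adaptive Seeding with Waiting Lists

Claude

*Autonomous unpublished manuscript*

*Index Terms*—social networks; influence maximization; adaptive seeding; greedy algorithms; submodularity

*Abstract*—In adaptive seeding one spends part of a budget on a few accessible users of a social network, and the rest on those of their friends who then turn up. Seeman and Singer proved that in the Triggering model a constant fraction, about $0.061$, of the value of the optimal adaptive policy can be obtained in polynomial time. Their proof and its later improvement both pass through non adaptive policies that meet the budget only in expectation.

We give a short direct proof, with the constant $1/10$. A greedy algorithm builds disjoint waiting lists, and the policy seeds the first available node of each list. The analysis uses no relaxation, adaptivity gap or rounding, and the only outside result it needs is Hoeffding's inequality.

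## I. Introduction

Influence maximization, in the formulation of Kempe, Kleinberg and Tardos [1], asks for a few individuals whose adoption of a product will set off a large cascade. A campaign can often approach only a small group of users, and that group may contain nobody influential. The friends of these users tend to be better connected than the users themselves [2], so it can pay to spend part of the budget on reaching them.

### A. Adaptive Seeding

Seeman and Singer [3] modeled this as a two-stage problem. A policy first seeds some nodes of an accessible set $X$. Each of their neighbors then becomes available independently with a known probability, and the policy spends its remaining budget on available neighbors. Their main theorem [3, Theorem 3.10] concerns the Triggering model. For all $\epsilon,\beta>0$ it gives an algorithm which, with probability $1-\beta$, finds a policy of value at least

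$$\left(\frac{(1-e^{-1})^2}{4(2-e^{-1})}-\epsilon\right)OPT_A=(0.0612\ldots-\epsilon)\,OPT_A .$$

Here $OPT_A$ is the value of the best adaptive policy. The running time is polynomial in the input size, $1/\epsilon$ and $\log(1/\beta)$.

### B. Techniques

**Relaxed policies.** The proof in [3] optimizes over non adaptive policies that respect the budget in expectation. It needs a concave relaxation, a uniform convergence bound, a bound on the adaptivity gap, a density greedy algorithm that calls a linear program, and a rounding step. Badanidiyuru, Papadimitriou, Rubinstein, Seeman and Singer [4] dispense with the concave relaxation, but keep relaxed non adaptive policies as the link to $OPT_A$. Their reduction to such policies [4, Section 2] uses the correlation gap of submodular functions, pipage rounding and a contention resolution scheme, and one must then still solve the non adaptive problem. Both papers treat small budgets separately, by exhaustive search.

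**Waiting lists.** When every neighbor is sure to be available there is an easy algorithm, given as a warm-up in [4, Section 1.1]. With budget $k$, greedily choose $k/2$ neighbors and pay for one parent of each. We show that one change makes this work in general: replace each chosen neighbor by a *waiting list* of neighbors of one parent, and seed the first available node of the list. A list costs at most two units in every realization, so nothing has to be rounded.

We end each list as soon as it contains an available node with probability at least $1/2$. The list is then short enough that each member is likely to get its turn. It is also long enough that no omitted neighbor is worth more than twice the list. These two facts allow a direct comparison with $OPT_A$.

### C. The main result: a direct proof for the Triggering model

We show that the resulting policy has value at least $OPT_A/10$ with probability $1-\beta$, and that it is found in time polynomial in the input size and $\log(1/\beta)$. This gives the theorem of [3] for all $\epsilon$ at once, for every budget, and with the same sample access to the model. The argument also covers first-stage seeds that exert influence, and arbitrary monotone submodular functions. Our aim is simplicity, and we do not match the ratio $(1-1/e)^2$ of [4].

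### D. Paper Organization

Section II fixes notation. The whole proof is in Section III. Section IV gives the two extensions and explains the length of the lists.

### E. Related Work

The closest work is [4]. Besides the warm-up above, it introduces *locally-adaptive* policies, which are assembled greedily from blocks that each make their own second-stage decisions. A waiting list is a very restricted block of this kind. What we add is the rule for ending a list and the direct bound on $OPT_A$ that it yields (Lemma 3.3). Horel and Singer [5] obtain a $1-1/e$ approximation for additive functions, again through non adaptive policies. Rubinstein, Seeman and Singer [6] study nodes with unequal costs, and Feng et al. [7] study a sequential variant with a separate budget for each stage.

Our ingredients have precedents elsewhere. Stopping at success probability $1/2$ is the idea of Samuel-Cahn's median rule for the prophet inequality [8]. Disjoint lists sorted by value, each supplying its first willing member, are used for additive values by Purohit, Gollapudi and Raghavan [9]. Inequality (2) below underlies the greedy analysis of Nemhauser, Wolsey and Fisher [10]. Averaging it over a random set, in order to bound a correlated or adaptive optimum, is a device found in [11], [12].

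## II. Preliminaries

The network has node set $V$, with $|V|=n$, and $X\subseteq V$ is the accessible set. For $S\subseteq X$ let $\mathcal N(S)$ be the set of neighbors of $S$. As in [3], $X$ and $\mathcal N(X)$ are taken to be disjoint. The *realization* $R\subseteq\mathcal N(X)$ contains each node $j$ independently with a given probability $p_j$, and we call its members *available*.

An *adaptive policy* chooses $S\subseteq X$, observes $R\cap\mathcal N(S)$, and chooses $T(R)\subseteq R\cap\mathcal N(S)$ with $|S|+|T(R)|\le k$. Its value is $\mathbb E[f(T(R))]$, where $f$ is the influence function, and $OPT_A$ is the largest such value. Counting only second-stage seeds is the convention of [3], and we remove it in Section IV-A.

**Influence functions.** In the Triggering model [1] each node $v$ draws a random triggering set of neighbors. Let $H$ be the random directed graph with an edge $(u,v)$ whenever $u$ is in the triggering set of $v$. Let $f_H(T)$ be the number of nodes reachable from $T$ in $H$, including $T$ itself. Then $f(T)=\mathbb E[f_H(T)]$, so $f(\emptyset)=0$ and $f(\{j\})\ge1$. The algorithm can sample $H$, but it has no oracle for $f$.

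The marginal value $f(j\mid T)=f(T\cup\{j\})-f(T)$ is the expected number of nodes reachable from $j$ but not from $T$. Hence

$$0\le f(j\mid T')\le f(j\mid T)\qquad\text{for } T\subseteq T'. \tag{1}$$

A node reachable from a set $O$ is either reachable from $T$, or reachable from some $j\in O$ and not from $T$. Hence

$$f(O)\le f(T)+\sum_{j\in O}f(j\mid T)\qquad\text{for all } O,T. \tag{2}$$

**The budget.** We assume $2\le k\le n$, since $OPT_A=0$ for $k\le 1$ and no policy can seed more than $n$ nodes. One feasible policy seeds a parent of $j$, and then $j$ itself if it is available. Therefore

$$p_j\,f(\{j\})\le OPT_A\qquad\text{for all } j\in\mathcal N(X). \tag{3}$$

**Sampling.** Hoeffding's inequality [13] says that the average of $M$ independent copies of a random variable in $[0,b]$ differs from its mean by more than $\eta$ with probability at most $2\exp(-2M\eta^2/b^2)$.

## III. Waiting List Policies for the Triggering Model

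The proof has four steps.

1) We define waiting lists and record their two properties.
2) We choose $\lfloor k/2\rfloor$ disjoint lists greedily, using estimated marginal values as weights.
3) We bound $OPT_A$ in terms of the value collected so far and the value of the next list.
4) We average this bound over the rounds.

### A. Waiting lists

A *list* $L$ is a sequence of distinct nodes. Its *pick* is its first available node, if it has one. Given nonnegative weights $u$ on the nodes, the expected weight of the pick is

$$\operatorname{val}(L,u)=\sum_{j\in L}u(j)\,p_j\prod_{i\text{ before }j}(1-p_i).$$

For a set $Z$ of nodes and nonnegative weights $w$, we form a list as follows.

| **WAITLIST** |
| --- |
| **input:** set $Z$, weights $w$ |
| sort $Z$ from largest weight to smallest |
| **return:** the shortest prefix that has a pick with probability at least $1/2$, or all of $Z$ if there is no such prefix |

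**Lemma 3.1.** *Let $L=\mathrm{WAITLIST}(Z,w)$. Then*

*(a) $\sum_{j\in L}p_j\,u(j)\le 2\operatorname{val}(L,u)$ for all nonnegative weights $u$;*

*(b) $w(j)\le 2\operatorname{val}(L,w)$ for all $j\in Z\setminus L$.*

*Proof:* (a) The nodes before any $j\in L$ have a pick with probability less than $1/2$. So every product in the definition of $\operatorname{val}(L,u)$ exceeds $1/2$.

(b) Since $j$ was left out, $L$ has a pick with probability at least $1/2$. Every node of $L$ has weight at least $w(j)$. ∎

### B. The greedy algorithm

The algorithm builds lists $L_1,\dots,L_m$, where $m=\lfloor k/2\rfloor$. Let $T_t=T_t(R)$ be the set of picks of $L_1,\dots,L_t$, with $T_0=\emptyset$. Define

$$A_t=\mathbb E_R[f(T_t)],\qquad \mu_t(j)=\mathbb E_R[f(j\mid T_{t-1})].$$

The lists are held fixed in these expectations. By (1), $A_t$ is nondecreasing in $t$, and $\mu_t(j)$ is nonnegative and nonincreasing in $t$.

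| **LISTGREEDY** |
| --- |
| **input:** budget $k$ |
| initialize: $U_0=\emptyset$ |
| for $t=1,\dots,m$ |
| $\quad$ 1. compute an estimate $w_t(j)\ge 0$ of $\mu_t(j)$ for each $j\in\mathcal N(X)$ (Lemma 3.2) |
| $\quad$ 2. $L_t(x)\longleftarrow\mathrm{WAITLIST}(\mathcal N(x)\setminus U_{t-1},\,w_t)$ for each $x\in X$ |
| $\quad$ 3. $x_t\longleftarrow\operatorname{argmax}_{x\in X}\operatorname{val}(L_t(x),w_t)$ |
| $\quad$ 4. $L_t\longleftarrow L_t(x_t)$ and $U_t\longleftarrow U_{t-1}\cup L_t$ |
| **return:** the policy that seeds $S=\{x_1,\dots,x_m\}$ and then $T_m(R)$ |

A node of $X$ may be chosen in several rounds, and a list may be empty. All listed nodes lie in $\mathcal N(S)$, and $|S|+|T_m|\le2m\le k$. So the policy is feasible in every realization, and its value is $A_m$.

The lists are disjoint, so the pick of $L_t$ is independent of $T_{t-1}$. It follows that

$$A_t-A_{t-1}=\sum_{j\in L_t}\Pr[j\text{ is the pick of }L_t]\;\mu_t(j)=\operatorname{val}(L_t,\mu_t). \tag{4}$$

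**Lemma 3.2.** *Let $\delta=1/(200n)$ and $0<\beta<1$. Step 1 can be implemented with $O(n^4\log(n/\beta))$ samples per round so that, with probability at least $1-\beta$,*

$$\mu_t(j)\le w_t(j)\le\mu_t(j)+\delta f(\{j\})\qquad\text{for all } t,j. \tag{5}$$

*Proof:* In round $t$ draw $M=\lceil 2n^2\delta^{-2}\ln(2n^2/\beta)\rceil$ fresh pairs $(R,H)$, with all draws independent. Let $w_t(j)$ be $\delta/2$ plus the sample average of $f_H(T_{t-1}(R)\cup\{j\})-f_H(T_{t-1}(R))$. Given the earlier rounds, these samples are independent, lie in $[0,n]$, and have mean $\mu_t(j)$. By Hoeffding's inequality their average errs by more than $\delta/2$ with probability at most $\beta/n^2$. There are at most $n^2$ pairs $(t,j)$, and $f(\{j\})\ge1$, so a union bound gives (5). ∎

From now on we fix a run of the algorithm in which (5) holds, and write $v_t=\operatorname{val}(L_t,w_t)$.

### C. Bounding the optimal adaptive policy

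**Lemma 3.3.** *For every round $t$, we have $OPT_A\le 3A_{t-1}+2k\,v_t$.*

*Proof:* Let an optimal policy seed $S^*$ and then $O(R)$. Averaging (2) over $T=T_{t-1}$ shows that $f(O)\le A_{t-1}+\sum_{j\in O}\mu_t(j)$ for every set $O$. No randomness remains in this inequality, so we may substitute $O=O(R)$ and average again:

$$OPT_A\le A_{t-1}+\mathbb E_R\Big[\sum_{j\in O(R)}\mu_t(j)\Big].$$

We split the nodes of $\mathcal N(S^*)$ into three classes and bound the contribution of each to the last expectation. For the first two classes we use $\Pr[j\in O(R)]\le p_j$.

*Nodes of $U_{t-1}$.* We have $\mu_t\le\mu_s$ for $s<t$. By Lemma 3.1(a) and (4), these nodes contribute at most

$$\sum_{s<t}\sum_{j\in L_s}p_j\,\mu_s(j)\le2\sum_{s<t}\operatorname{val}(L_s,\mu_s)=2A_{t-1}.$$

*Nodes of $L_t(x)$ for some $x\in S^*$.* We have $\mu_t\le w_t$. By Lemma 3.1(a) and the choice of $x_t$, these nodes contribute at most

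$$\sum_{x\in S^*}\sum_{j\in L_t(x)}p_j\,w_t(j)\le 2\sum_{x\in S^*}\operatorname{val}(L_t(x),w_t)\le 2v_t\,|S^*|.$$

*All other nodes.* Such a node $j$ lies in $\mathcal N(x)\setminus U_{t-1}$ for some $x\in S^*$, and was left out of $L_t(x)$. By Lemma 3.1(b) and the choice of $x_t$, we have $\mu_t(j)\le w_t(j)\le2v_t$. Since $|O(R)|\le k-|S^*|$, these nodes contribute at most

$$2v_t\,(k-|S^*|).$$

The three bounds add up to $2A_{t-1}+2k\,v_t$. ∎

### D. The main result

**Theorem 3.4.** *Let $f$ be an influence function in the Triggering model and let $0<\beta<1$. LISTGREEDY runs in time polynomial in the input size and $\log(1/\beta)$, and with probability at least $1-\beta$ it returns an adaptive policy of value at least $OPT_A/10$.*

*Proof:* There are at most $n$ rounds. Each consists of the sampling in Lemma 3.2, followed by sorting and evaluating one list for each node of $X$. This gives the running time.

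With probability at least $1-\beta$, (5) holds. Then (4), the disjointness of the lists, and (3) give

$$\sum_{t=1}^m v_t\le\sum_{t=1}^m\Big(\operatorname{val}(L_t,\mu_t)+\delta\sum_{j\in L_t}p_jf(\{j\})\Big)\le A_m+\delta n\,OPT_A .$$

Average Lemma 3.3 over $t=1,\dots,m$. Since $A_{t-1}\le A_m$ and $k\le3m$,

$$OPT_A\le3A_m+\frac{2k}{m}\sum_{t=1}^m v_t\le 9A_m+6\delta n\,OPT_A .$$

As $6\delta n=0.03$, we conclude that $A_m\ge\frac{0.97}{9}\,OPT_A\ge\frac1{10}OPT_A$. ∎

Since $1/10>0.0612\ldots$, this proves Theorem 3.10 of [3] for every $\epsilon>0$.

## IV. Extensions and Examples

Nothing in this section is needed for Theorem 3.4.

### A. Influential first-stage seeds

Seeman and Singer remark that their proofs adapt to the objective $\mathbb E[f(S\cup T(R))]$, in which first-stage seeds also count. So does ours, with a constant that still exceeds $0.0612\ldots$.

**Theorem 4.1.** *For the objective $\mathbb E[f(S\cup T(R))]$, a policy of value at least $OPT_A/16$ can be found with the running time and success probability of Theorem 3.4.*

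*Proof:* Suppose $k\ge2$. Add each $x\in X$ to its own neighborhood $\mathcal N(x)$, with $p_x=1$, and run LISTGREEDY. Seed $S$ and then $T_m\setminus S$. This policy is feasible and has value at least $A_m$. Inequality (3) holds for the added nodes as well.

In the proof of Lemma 3.3, let $O(R)$ consist of the optimal seeds of both stages. The only change is that $|O(R)|\le k$ replaces $|O(R)|\le k-|S^*|$, which gives $OPT_A\le3A_{t-1}+4k\,v_t$. Averaging as before, $OPT_A\le15A_m+12\delta n\,OPT_A$. Hence $A_m\ge\frac{0.94}{15}OPT_A\ge\frac1{16}OPT_A$.

If $k=1$, then $OPT_A=\max_{x\in X}f(\{x\})$. Seed the node $x\in X$ with the largest estimate $w_1(x)$. Since $\mu_1(x)=f(\{x\})$, (5) shows that its value is at least $OPT_A/(1+\delta)$. ∎

### B. Monotone submodular functions

**Theorem 4.2.** *Theorems 3.4 and 4.1 hold for every monotone submodular function $f$ with $f(\emptyset)=0$ that is given by a value oracle.*

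*Proof:* Property (1) is the definition of monotone submodularity, and (2) follows by adding the elements of $O$ to $T$ one at a time. The Triggering model was otherwise used only in Lemma 3.2. There, let $w_t(j)$ be $\delta f(\{j\})/2$ plus the average of $M$ samples of $f(j\mid T_{t-1}(R))$. The samples lie in $[0,f(\{j\})]$, so Hoeffding's inequality again gives (5). If $f(\{j\})=0$, the estimate is exact. ∎

### C. Shorter and longer lists

Two examples show why a list must be neither too short nor too long. In both, $X$ is a single node with $d$ neighbors and $f(T)=|T|$.

First let $k=2$ and all $p_j=1/d$, as in [3, Section IV-C]. A list with one node has value $1/d$, while $OPT_A\ge1-1/e$. Here property (b) of Lemma 3.1 fails.

Next let $k=d+1$ and all $p_j=1$. A list that is never ended uses up all $d$ neighbors in the first round and has value $1$, while $OPT_A=d$. Here property (a) fails.
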